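# Finite-field pooling under an arbitrary community prior: minimax sample complexity and the saturation point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A state vector in $\mathbb F_q^N$, drawn from a known but arbitrary prior with at most $S$ atoms, is to be recovered with a fixed error probability from noiseless linear pools of at most $d$ members. We fix $q$ and assume that $\ln S\sim K\ln(N/K)$, $K\to\infty$, $N/K\to\infty$, and $d=\lambda N/K=o(N)$ with $\lambda$ bounded away from zero. We prove that the least favourable prior needs $(1+o(1))\ln S/h(\lambda)$ pools, where $h$ is a compound Poisson entropy, and that one random design achieves this for every prior. For 0/1 pools, $h$ depends only on the characteristic $p$ of the field. If also $\ln(N/K)=K^{o(1)}$, we locate the row weight at which sparse pools come within an additive constant of unrestricted ones. It is asymptotic to $N\ln K/(4K\sin^2(\pi/p))$ for 0/1 pools, and to $(1-1/q)N\ln K/(2K)$ for arbitrary coefficients. In the same regime we obtain the sharp density of binary linear extractors, which is a quarter of the density used by Bogdanov and Guo. No efficient decoder is given.

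**Keywords:** community state inference; finite fields; sparse hashing; minimax bounds; MAP decoding

**Mathematics Subject Classification:** 94A15, 94A29, 94B05, 60C05

## 1. Introduction

### 1.1. Background and motivation

In community state inference, each of $N$ members has a state in $\mathbb F_q$, and a pool reports the sum of the states of its members. Seong [1] studied random pools of $d$ members when the state vector is uniform among the vectors of weight $K$. He compared a Fano bound with a union bound at $d^*=(N/(2K))\ln q$, which he called the saturation point, and left richer community models for future work.

The communities do not enter that analysis, because its prior is exchangeable. Hierarchical or overlapping communities correlate both the positions and the values of the nonzero states. For dense random linear maps this is harmless, since any $S$ candidates can be hashed to $\log_qS+O(1)$ symbols. For small pools, the geometry of the candidates matters.

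### 1.2. Research gap

We address three questions.

(Q1) Among all priors with $S$ atoms, how many pools of size $d$ does the hardest one need? Does it help to adapt the design to the prior?

(Q2) What does the restriction to 0/1 coefficients cost?

(Q3) At which row weight does the size constraint stop costing more than $O(1)$ pools?

### 1.3. Contributions

Let $M^*(d)$ be the number of pools needed for the least favourable prior with at most $S$ atoms. Put $H=\ln S$, $L=\ln(N/K)$ and $\lambda=dK/N$. Throughout, $q$ and the error probability are fixed, $K,L\to\infty$, $H\sim KL$, $d=o(N)$ and $\inf\lambda>0$.

(C1) *Matching bounds (Theorems 4.2 and 5.5).* For every fixed $\eta\in(0,1)$,

$$\frac{H-O(L)}{h((1+\eta)\lambda)}\;\le\;M^*(d)\;\le\;\frac{H}{h((1-\eta)\lambda)}+O(1),\tag{1.1}$$

with $h$ as in Definition 3.4. This holds for 0/1 coefficients and for arbitrary coefficients, each with its own $h$. The lower bound allows the design to depend on the prior, whereas the design in the upper bound does not. The hard prior consists of vectors of weight about $K$. Thus, to first order, no community structure is harder than unstructured sparsity with the same number of candidates.

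(C2) *Saturation (Theorem 6.1).* If $L=K^{o(1)}$, the size constraint costs $K^{\Omega(1)}$ pools below $(1-\eta)d^\dagger$ and $O(1)$ pools above $(1+\eta)d^\dagger$, where $d^\dagger=N\ln K/(2\gamma K)$. Here $\gamma=1-\cos(2\pi/p)$ for 0/1 coefficients and $\gamma=q/(q-1)$ for arbitrary coefficients.

(C3) *Uniform nonzero states (Theorem 5.6).* Suppose that $\lambda$ is bounded and that the nonzero states are independent and uniform, as in [1]. For any law on at most $S$ supports of size $o(H)$, 0/1 pools then attain the first-order minimax rate of arbitrary coefficients. The prior of [1] is least favourable in this class.

(C4) *Extractors (Corollary 6.3).* For $m=o(N)$ output bits with $\ln(N/m)=m^{o(1)}$, we find the sharp constant in the density of linear extractors with constant entropy loss.

### 1.4. Scope and limitations

Pools are nonadaptive and noiseless, and decoding is exhaustive. Rows have weight at most $d$, rather than exactly $d$. Our designs add a few correcting rows to an independent-row matrix, so the upper bounds are not statements about the ensemble of [1]. Our notion of saturation is additive, and hence stricter than the order-level notion used there.

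### 1.5. Paper organization

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 prove the two sides of (1.1). Section 6 treats saturation, Section 7 evaluates the constants, and Section 8 concludes.

## 2. Related work

### 2.1. Finite-field recovery and parity-check density

Sufficiently dense sparse matrices are known to reach the entropy limit to first order, for example for stationary ergodic sources [2] and through the hash property of [3]. Bounding the entropy of each sparse check is Gallager's converse method [4], extended by Sason and Urbanke [5]. Combined with Fano's inequality, it loses a term proportional to $\epsilon H$ at error probability $\epsilon$. This is too much for (Q3).

The upper bound in [1] assumes that a pool meeting the support of an error vector returns a uniform element of $\mathbb F_q$. We do not use this assumption. It fails for 0/1 rows when, for instance, the error lies in a proper subfield.

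### 2.2. Sparse hashing of arbitrary sets

The closest work on arbitrary sources is that of Bogdanov and Guo [6]. They extract all but $O(1)$ bits of entropy with a binary $m\times N$ matrix of density $(1+o(1))\log_2m\,\ln(N/m)/m$ when $m=o(N)$. For $N^{0.99}\le m\le N/6$ they prove this optimal up to a constant factor, even among nonlinear maps.

Meel and Akshay [7] analyse sparse hashing through edge-isoperimetric inequalities. Kirshner and Samorodnitsky [8] show that Hamming spheres nearly maximize the number of pairs at a given distance. For $q=2$, such inequalities also give the count of close pairs that we need when $\lambda\to\infty$. For bounded $\lambda$, however, a union bound over distances yields only the collision entropy of a pool. Reaching its Shannon entropy requires the one-sided count of Lemma 5.2.

### 2.3. Positioning of the present work

To our knowledge, the minimax trade-off (1.1) and the constants in (C2) and (C4) are new. Several tools are borrowed. Splitting a support and thresholding an information density is standard in group testing [9]. The predictor in Lemma 5.2 is the halving algorithm [10]. Lemma 5.3 is the usual unique-neighbour argument [11]. Lemma 4.1 adapts the varentropy method of Salez [12] and Pedrotti and Salez [13], developed for the cutoff of Markov chains.

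## 3. System model and problem formulation

Write $q=p^r$ with $p$ prime, $|u|$ for Hamming weight, and $\operatorname{Ent}$ for Shannon entropy in nats.

**Definition 3.1** (Pooling models). The observation is $y=Ax$, where $A$ has $M$ rows and is independent of $x\in\mathbb F_q^N$. We treat two models in parallel.

| Model | Entries of $A$ | $Q$ | $\gamma$ | $\mathcal V$ |
|---|---|---|---|---|
| Plain | $\{0,1\}$ | $p$ | $1-\cos(2\pi/p)$ | all laws on $\mathbb F_p^*$ |
| Weighted | $\mathbb F_q$ | $q$ | $q/(q-1)$ | the uniform law on $\mathbb F_q^*$ |

**Definition 3.2** (Minimax sample complexity). $M^*(d)$ is the least $M$ such that, for every prior $\pi$ with at most $S$ atoms, some matrix with $M$ rows of weight at most $d$ allows recovery with error probability at most $\epsilon$. The decoder knows $\pi$.

**Assumption 3.3** (Regime). The parameters $q$ and $\epsilon\in(0,1)$ are fixed. As $N\to\infty$,

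$$K\to\infty,\quad L=\ln(N/K)\to\infty,\quad H=\ln S\sim KL,\quad d=o(N),\quad \inf\lambda>0,$$

where $\lambda=dK/N$.

These conditions imply $H=o(N)$ and $H/\ln N\to\infty$. Conversely, every $S$ with these two properties admits such a $K$. All asymptotic estimates below are uniform in the prior.

**Definition 3.4** (Pool entropy). For rates $\mu=(\mu_v)_{v\in\mathbb F_q^*}$, let $\Phi(\mu)$ be the entropy of $\sum_vv\Pi_v\in\mathbb F_q$, where the $\Pi_v$ are independent Poisson variables with means $\mu_v$. Put

$$h(s)=\min_{\nu\in\mathcal V}\Phi(s\nu).$$

We write $h_{\rm w}$ for this function in the weighted model. Explicitly,

$$h_{\rm w}(s)=-(1-b)\ln(1-b)-b\ln\frac b{q-1},\qquad b=\Big(1-\frac1q\Big)\big(1-e^{-qs/(q-1)}\big).$$

In the plain model of characteristic 2, $h(s)$ is the binary entropy of $(1-e^{-2s})/2$.

**Lemma 3.5** (Properties of the pool entropy).

*(a) $\Phi$ is nondecreasing, and its increments are nonincreasing in $\mu$. The functions $s\mapsto\Phi(s\nu)$ and $h$ are concave, $h(0)=0$, and $h$ is strictly increasing.*

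*(b) $\frac12e^{-2\gamma s}\le\ln Q-h(s)\le Qe^{-2\gamma s}$.*

*(c) In the plain model, $\Phi(\mu)\ge h(\sum_v\mu_v)$ for all rates $\mu$ on $\mathbb F_q^*$.*

*Proof.* For (b), take $\nu\in\mathcal V$ and a nontrivial additive character $\chi$ of $\mathbb F_Q$. The corresponding Fourier coefficient of the compound Poisson law has modulus

$$\exp\Big(-s\sum_v\nu_v(1-\operatorname{Re}\chi(v))\Big)\le e^{-\gamma s},$$

with equality for some $\nu$ and $\chi$. The divergence from the uniform law is at most the sum of the squared moduli of these coefficients. By Pinsker's inequality it is at least half of any one of these squares.

For independent $X,Y,Z$, data processing gives the inequality of Kaimanovich and Vershik [14]:

$$0\le\operatorname{Ent}(X+Y+Z)-\operatorname{Ent}(X+Y)\le\operatorname{Ent}(X+Z)-\operatorname{Ent}(X).$$

This proves the claims about $\Phi$, and $h$ is a minimum of concave functions. By (b), $h$ tends to $\ln Q$ without reaching it, so it is strictly increasing.

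For (c), identify $\mathbb F_q$ with $\mathbb F_p^r$, and let $V_j$ consist of the elements whose first nonzero coordinate is the $j$th. The variables $\Pi_v$ with $v\in V_1\cup\dots\cup V_{j-1}$ determine the first $j-1$ coordinates of the sum. Given them, the $j$th coordinate is a translate of a compound Poisson variable on $\mathbb F_p$ with nonzero jumps and total rate $\mu(V_j)$. The chain rule gives $\Phi(\mu)\ge\sum_jh(\mu(V_j))$, and $h$ is subadditive by (a). □

## 4. Information-theoretic lower bound

### 4.1. Auxiliary lemma

Fix $\nu\in\mathcal V$. For $k>0$ put $x_k=\sum_{i,v}v\,\Pi_{i,v}e_i\in\mathbb F_Q^N$, where the $\Pi_{i,v}$ are independent Poisson variables with means $k\nu_v/N$.

We use the Poisson Poincaré inequality [15, Chapter 18]. It states that if $\Pi=(\Pi_j)$ has independent Poisson coordinates with means $m_j$, and $F$ is bounded, then

$$\operatorname{Var}F(\Pi)\le\sum_jm_j\,\mathbb E\big(F(\Pi+e_j)-F(\Pi)\big)^2.\tag{4.1}$$

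**Lemma 4.1** (A small set of likely observations). *There is $C_1=C_1(q)$ with the following property for large $N$. For every matrix $A$, every $\delta\in(0,1)$ and all $K\le k_0<k_1\le2K$, some set $T_A$ satisfies*

$$\Pr(Ax_{k_0}\in T_A)\ge1-\delta,\qquad\ln|T_A|\le\operatorname{Ent}(Ax_{k_1})+\frac{C_1L}{\delta\ln(k_1/k_0)}.$$

*Proof.* For $k\in[k_0,k_1]$, let $P_k$ be the law of $y=Ax_k$ and let $f(k)$ be its entropy. Its support is the group $A\mathbb F_Q^N$. Independently of $y$, take a uniform index $i$ and $v\sim\nu$. Put

$$a=vAe_i,\qquad\zeta=\ln\frac{P_k(y+a)}{P_k(y)}.$$

Then $\mathbb Ee^\zeta=1$. Since $\frac{d}{dk}P_k(y)=\mathbb E_aP_k(y-a)-P_k(y)$,

$$f'(k)=-\mathbb E\zeta=\mathbb E(e^\zeta-1-\zeta)\ge0.$$

Each coordinate of $x_k$ takes each value of $\mathbb F_Q$ with probability at least $e^{-CL}$, where $C=C(q)$. In the weighted model, at most one jump is needed to reach a given value. In the plain model, at most $p-1$ jumps of one size $v$ with $\nu_v\ge1/p$ are needed. The coordinates are independent, so changing one of them multiplies the probability of a vector by at least $e^{-CL}$. Summing over a fibre of $A$ gives $\zeta\ge-CL$.

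For $b\ge0$ and $t\ge-b$ we have $t^2\le(b+2)(e^t-1-t)$. This is clear for $t\ge0$, and for $t=-s$ it follows from $e^{-s}\ge(2-s)/(2+s)$. Hence (4.1) yields

$$\operatorname{Var}\ln P_k(y)\le k\,\mathbb E\zeta^2\le C_1Lkf'(k).$$

Put $B=C_1L/(\delta\ln(k_1/k_0))$ and $g(k)=f(k_1)-f(k)+B\ge B$. Suppose that $C_1Lkf'(k)>\delta g(k)^2$ throughout $[k_0,k_1]$. Then $(1/g)'>\delta/(C_1Lk)$, and integration gives $1/g(k_1)>1/B$, which is false.

So for some $k$ the variance is at most $\delta g(k)^2$. By Chebyshev's inequality, $Ax_k$ lies with probability at least $1-\delta$ in

$$T=\{y:-\ln P_k(y)\le f(k_1)+B\}.$$

This set has at most $e^{f(k_1)+B}$ elements. Finally, $x_k$ is distributed as $x_{k_0}$ plus an independent vector, so some translate of $T$ works for $x_{k_0}$. □

### 4.2. Main result: lower bound

**Theorem 4.2** (Minimax converse). *Under Assumption 3.3, fix $\eta\in(0,1)$. For large $N$ there is a set $X\subseteq\mathbb F_Q^N$ of at most $S$ vectors, each of weight at most $(1+\eta)K$, with the following property. Any matrix of the given model with average row weight at most $d$, and with error at most $\epsilon$ under the uniform prior on $X$, satisfies*

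$$M\ge\frac{H-CL}{h((1+\eta)\lambda)},\qquad C=C(q,\epsilon,\eta).$$

*Proof.* The right side is $o(N)$, so we may assume $M\le N$. Let $\nu$ attain the minimum defining $h((1+\eta)\lambda)$. Apply Lemma 4.1 with

$$k_0=(1+\eta/2)K,\qquad k_1=(1+\eta)K,\qquad\delta=(1-\epsilon)/8.$$

On input $x_{k_1}$, a row of weight $d_m$ has entropy $\Phi((k_1d_m/N)\nu)$. In the weighted model this uses the invariance of $\nu$ under multiplication. Subadditivity and concavity give

$$\ln|T_A|\le Mh((1+\eta)\lambda)+O(L).\tag{4.2}$$

Draw $S$ independent copies of $x_{k_0}$. For a fixed $A$, Hoeffding's inequality bounds by $e^{-2\delta^2S}$ the probability that more than $2\delta S$ copies are mapped outside $T_A$. There are at most $(N+1)q^{N^2}$ matrices, and $S\ge N^3$ eventually. So, with probability $1-o(1)$, this happens for no $A$.

Each copy has weight in $[(1+\eta/4)K,(1+\eta)K]$ with probability $1-o(1)$. Any particular vector of such a weight has probability at most

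$$(2K/N)^{(1+\eta/4)K}=o(1/S).\tag{4.3}$$

Hence, with probability $1-o(1)$, the copies include at least $S/2$ distinct vectors with weight in this range. Fix an outcome with both properties, and let $X$ be the set of these vectors.

A decoder is correct on at most $|AX|\le|T_A|+2\delta S$ elements of $X$. Error at most $\epsilon$ requires it to be correct on at least $(1-\epsilon)S/2=4\delta S$ elements. Therefore $|T_A|\ge2\delta S$, and (4.2) completes the proof. □

## 5. Upper bound via MAP decoding

### 5.1. Error event and auxiliary lemmas

Call $z\ne x$ a *rival* of $x$ if $\pi(z)\ge\pi(x)>0$. MAP decoding can fail only if $Az=Ax$ for some rival. For any relation $\mathcal R$ on the support of $\pi$, replacing $\pi(x)$ by $\pi(z)$ in the double sum gives

$$\mathbb E_x\#\{\text{rivals }z:(x,z)\in\mathcal R\}\le\max_z\#\{x:(x,z)\in\mathcal R\}.\tag{5.1}$$

We also use

$$\sum_{j\le a}\binom Nj\le(N/K)^a(1+K/N)^N\le e^{aL+K}.\tag{5.2}$$

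Let $G$ be an $M_0\times N$ matrix with independent entries, each nonzero with probability $\rho=o(1)$. A nonzero entry is 1 in the plain model and uniform on $\mathbb F_q^*$ in the weighted model. Let $P_u$ be the law of one coordinate of $Gu$, and put $\theta=e^{-\gamma\rho(1-\rho)}$.

**Lemma 5.1** (Single rows). *Let $|u|=t$.*

*(a) $P_u(0)\le\varphi(t):=(1+(Q-1)\theta^t)/Q$. Consequently, for some $c=c(q)>0$,*

$$\Pr(Gu=0)\le\min\big\{e^{-cM_0\min(\rho t,1)},\;Q^{-M_0}e^{QM_0\theta^t}\big\}.\tag{5.3}$$

*(b) Setting entries of $u$ to zero does not increase $\operatorname{Ent}(P_u)$. If $\rho t=O(1)$, then $\operatorname{Ent}(P_u)=\Phi(\mu)+o(1)\ge h(\rho t)-o(1)$. Here $\mu_v=\rho\,\#\{i:u_i=v\}$ in the plain model and $\mu_v=\rho t/(q-1)$ in the weighted model.*

*(c) For $\tau>0$, call $u$ atypical if $\prod_mP_u((Gu)_m)>e^{-M_0(\operatorname{Ent}(P_u)-\tau)}$. This event has probability at most $e^{-\tau^2M_0/(2q)}$.*

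*Proof.* (a) In the weighted model, each nontrivial Fourier coefficient of $P_u$ is $(1-\gamma\rho)^t\le\theta^t$.

In the plain model, $|1-\rho+\rho\omega|\le\theta$ for every $p$th root of unity $\omega\ne1$. Fourier inversion gives

$$P_u(0)\le\mathbb E_\xi\,\theta^{\#\{i:\langle\xi,u_i\rangle\ne0\}},$$

with $\xi$ uniform on $\mathbb F_p^r$. Let $t_j$ count the entries of $u$ in the set $V_j$ from Lemma 3.5. Once $\xi_{j+1},\dots,\xi_r$ are fixed, each of these entries is annihilated by exactly one value of $\xi_j$. By convexity, the average of their factor over $\xi_j$ is largest when all these values coincide, and it is then $\varphi(t_j)$. Averaging over $\xi_1,\dots,\xi_r$ in turn gives $P_u(0)\le\prod_j\varphi(t_j)$. This is at most $\varphi(t)$, because

$$\varphi(s+s')-\varphi(s)\varphi(s')=(Q-1)(1-\theta^s)(1-\theta^{s'})/Q^2\ge0.$$

(b) Removing an independent summand does not increase entropy. Replacing each Bernoulli indicator by a Poisson number of jumps changes the law by at most $t\rho^2=o(1)$ in total variation. Now use the uniform continuity of entropy on a fixed alphabet, and Lemma 3.5(c).

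(c) The variables $Z_m=-\ln P_u((Gu)_m)$ are independent and nonnegative, with mean $\operatorname{Ent}(P_u)$ and second moment at most $q$. Thus $\mathbb Ee^{-sZ_m}\le e^{-s\mathbb EZ_m+qs^2/2}$ for $s\ge0$. Apply Markov's inequality with $s=\tau/q$. □

For sparse vectors, the difference $x-z$ has a natural part belonging to $x$, namely $\operatorname{supp}x\setminus\operatorname{supp}z$. The next lemma provides a substitute in an arbitrary set.

**Lemma 5.2** (One-sided count of close pairs). *For every $X\subseteq\mathbb F_q^N$ with $|X|\le S$, there are sets $D(x)\subseteq[N]$, $x\in X$, of size at most $\log_2S$ with the following property. Put*

$$J(x,z)=\{i\in D(x)\setminus D(z):x_i\ne z_i\}.$$

*For every fixed $C$, uniformly in $z\in X$ and $a\ge0$,*

$$\#\{x\in X:|x-z|\le CK,\ |J(x,z)|\le a\}\le e^{aL+o(H)}.$$

*Proof.* For a prefix $x_{<i}$, let $\operatorname{pred}(x_{<i})$ be the most frequent next symbol among the elements of $X$ with that prefix. Break ties by a fixed rule. Set

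$$D(x)=\{i:x_i\ne\operatorname{pred}(x_{<i})\}.$$

Each index in $D(x)$ at least halves the number of elements consistent with the prefix. Hence $|D(x)|\le\log_2S$.

Fix $z$. Call $i$ *flagged* if $i\in D(z)$ or $\operatorname{pred}(x_{<i})\ne z_i$. Whether $i$ is flagged is determined by $z$ and $x_{<i}$. Every flagged index lies in $D(z)\cup D(x)\cup\operatorname{supp}(x-z)$, so there are $O(KL)$ of them. If $i$ is not flagged and $x_i\ne z_i$, then $i\in J(x,z)$.

Therefore $x$ can be reconstructed from left to right from three pieces of data:

1. the set $J(x,z)$;
2. the ranks, among the flagged indices, of those with $x_i\ne z_i$;
3. the ordered list of the values of $x$ where it differs from $z$.

By (5.2), the first has at most $e^{aL+K}$ possibilities. The second is a subset of at most $CK$ out of $O(KL)$ ranks, so it has $e^{O(K\ln L)}$ possibilities. The third has $e^{O(K)}$. Since $K\ln L=o(H)$, the claim follows. □

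**Lemma 5.3** (Removing short kernel vectors). *Suppose $\lambda$ is bounded. For every $\kappa>0$ there is $\delta>0$ such that, for large $N$, some 0/1 matrix with at most $\kappa H$ rows of weight at most $d$ has no nonzero kernel vector of weight at most $\delta K$.*

*Proof.* Put $b=\lceil N/d\rceil$ and $\ell=\lfloor\kappa H/(2b)\rfloor=\Theta(L)$. Take as pools the fibres of $\ell$ independent uniform maps $[N]\to[b]$.

Suppose that no pool meets a given $t$-set in exactly one point. Then, under each map, at least $t/2$ of its points fall in a cell occupied by an earlier point. For $t\le b$, this has probability at most $(4t/b)^{\ell t/2}$. The expected number of such sets with $1\le t\le\delta K$ is therefore at most

$$\sum_{t\le\delta K}\Big[\frac{eN}t\Big(\frac{4t}b\Big)^{\ell/2}\Big]^t\le\sum_{t\ge1}\big[4ed\,(4\delta\lambda)^{\ell/2-1}\big]^t.$$

Since $d=\lambda e^L$, this is $o(1)$ for small $\delta$. Choose maps with no such set, and split each pool into pieces of size at most $d$. This leaves at most $2b\ell$ rows and does not enlarge the kernel. □

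**Lemma 5.4** (Splitting criterion). *Suppose $\rho=\Theta(1/K)$ and $M_0=\Theta(H)$, and fix $\kappa,\delta>0$. Let $x$ be random and independent of $G$, and let $Z(x)$ be a set of vectors at distance more than $\delta K$ from $x$. Assign to each $z\in Z(x)$ a cost $\sigma(x,z)\in[0,H]$ and a restriction $w(x,z)$ of $x-z$ to some set of coordinates. Assume that these choices do not depend on $G$ and that, uniformly:*

*(i) $\mathbb E\#\{z\in Z(x):\sigma(x,z)\le s\}\le e^{s+o(H)}$ for $s\ge0$;*

*(ii) for each $x$, the vector $w(x,z)$ takes $e^{o(H)}$ values;*

*(iii) $M_0\operatorname{Ent}(P_{w(x,z)})\ge(1+\kappa)\sigma(x,z)-o(H)$.*

*Then, with probability $1-o(1)$, no $z\in Z(x)$ has $Gz=Gx$.*

*Proof.* By (5.3), each $z$ collides with $x$ with probability at most $e^{-2\beta H}$, for a constant $\beta>0$. By (i), the vectors of cost at most $\beta H$ contribute $o(1)$.

Fix $\tau>0$ with $\tau M_0\le\kappa\beta H/2$. By (ii) and Lemma 5.1(c), with probability $1-o(1)$ no $w(x,z)$ is atypical.

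For fixed $x$ and $z$, the vectors $Gw$ and $G(x-z-w)$ use disjoint columns, so they are independent. Given the second, a collision prescribes the value of the first. Hence, by (iii),

$$\Pr(Gz=Gx,\ w\text{ not atypical})\le e^{-(1+\kappa)\sigma(x,z)+\kappa\beta H/2+o(H)}.$$

Group the costs above $\beta H$ into at most $H+1$ unit intervals. By (i), each group contributes at most $e^{-\kappa\beta H/2+o(H)}$. □

### 5.2. Main result: upper bound

**Theorem 5.5** (One design for every prior). *Under Assumption 3.3, fix $\eta\in(0,1)$. In either model, for large $N$ there is a random matrix with at most*

$$\frac H{h((1-\eta)\lambda)}+\log_Q\frac2\epsilon+1$$

*rows, each of weight at most $d$, whose MAP error probability is at most $\epsilon$ for every prior with at most $S$ atoms. The error is averaged over $x$ and the matrix, whose law does not depend on the prior.*

*Proof.* Passing to subsequences, we may assume that $\lambda$ is bounded or that $\lambda\to\infty$. In both cases we start from $G$ with $\rho=(1-\kappa)d/N$, for a small constant $\kappa$.

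We split each row of weight $W>d$ into $\lceil W/d\rceil$ rows, from which its value can be recovered. By the Chernoff bound, the expected number of added rows is at most

$$M_0\,\mathbb E\big[(W/d)\mathbf 1_{W>d}\big]\le M_0\Pr(\operatorname{Bin}(N,\rho)\ge d)\le M_0e^{-\kappa^2d/2}.\tag{5.4}$$

The constructions below meet the row budget with probability $1-o(1)$. Otherwise we use the zero matrix, which adds $o(1)$ to the error.

*Case 1: $\lambda$ is bounded.* Put $\lambda'=\rho K=(1-\kappa)\lambda$. Since $h$ is continuous and strictly increasing, we can fix $\kappa$ so that

$$\frac{1+3\kappa}{h(\lambda')}\le\frac1{h((1-\eta)\lambda)}.$$

Take $M_0=\lceil(1+\kappa)H/h(\lambda')\rceil$. Append a matrix from Lemma 5.3 with at most $\kappa H/h(\lambda')$ rows. The expectation in (5.4) is $o(H)$, so the budget is met. The appended rows exclude all rivals within some distance $\delta K$.

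Choose a constant $C$ with $QM_0\theta^{CK}\le\kappa H/2$. Since $M_0\ln Q\ge(1+\kappa)H$, (5.3) shows that the rivals beyond distance $CK$ contribute at most $e^{-\kappa H/2}$ in total.

Let $Z(x)$ consist of the remaining rivals. Let $w(x,z)$ be the restriction of $x-z$ to $J=J(x,z)$, and put $\sigma(x,z)=\min(|J|L,H)$. We check the conditions of Lemma 5.4.

Condition (i) follows from Lemma 5.2 and (5.1) when $s<H$, and it is trivial when $s\ge H$. For (ii), the vector $w$ has weight at most $CK$ and is supported in $D(x)$, which leaves $e^{O(K\ln L)}$ possibilities. For (iii), keep $\min(|J|,K)$ nonzero entries of $w$. Lemma 5.1(b) and concavity give

$$\operatorname{Ent}(P_w)\ge h(\lambda')\min(|J|/K,1)-o(1),$$

and (iii) follows because $H\sim KL$. The error probability is therefore $o(1)$.

*Case 2: $\lambda\to\infty$.* Put

$$\kappa=\frac\eta5,\qquad R=He^{-2\gamma\lambda(1-4\kappa)},\qquad M_0=\Big\lceil\log_Q\frac{2S}\epsilon+R\Big\rceil.$$

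Let $\delta>0$ be a small constant. We divide the rivals according to their distance $t$ from $x$.

*Far rivals: $t\ge2(1-\kappa)K$.* Here $\theta^t\le e^{-2\gamma\lambda(1-3\kappa)}$ for large $N$, so $QM_0\theta^t=o(R)$. By (5.3), these rivals contribute at most $SQ^{-M_0}e^{o(R)}\le\epsilon/2$.

*Intermediate rivals: $\delta K<t<2(1-\kappa)K$.* The sets $J(x,z)$ and $J(z,x)$ are disjoint subsets of $\operatorname{supp}(x-z)$. So one of them has size at most $(1-\kappa)K$. Apply Lemma 5.2 through (5.1) if it is the first, and directly with the roles exchanged if it is the second. The expected number of these rivals is at most $e^{(1-\kappa)H+o(H)}$. Since $\theta^{\delta K}\to0$, each collides with probability at most $e^{-H+o(H)}$. They contribute $o(1)$.

*Near rivals: $t\le\delta K$.* Put $t_0=\lceil Ke^{-2\gamma\lambda}\rceil$. The expected number of kernel vectors of $G$ with weight in $[t_0,\delta K]$ is at most

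$$\sum_{t_0\le t\le\delta K}\binom Ntq^te^{-cM_0\min(\rho t,1)}=o(1).\tag{5.5}$$

To see this, note that $N/t\le e^{L+2\gamma\lambda}$ and $M_0\rho=\Theta(\lambda L)$. The terms with $\rho t\le1$ are thus bounded by a geometric series of ratio $eq\,e^{L+2\gamma\lambda-\Theta(\lambda L)}=o(1)$. By (5.2), the other terms sum to at most $e^{\delta H+o(H)-cM_0}$, which is $o(1)$ for small $\delta$.

Suppose that there is no such kernel vector. Since $2(t_0-1)\le\delta K$, the kernel vectors of weight at most $\delta K$ then form a subspace. A subspace of dimension $s$ projects bijectively onto some $s$ coordinates, so it contains a vector of weight at least $s$. Hence $s\le t_0-1\le R$. Appending the $s$ unit rows for these coordinates excludes all near rivals.

The total error is at most $\epsilon/2+o(1)$. Since $d/\lambda\to\infty$, the expectation in (5.4) is $o(R)$. So, with probability $1-o(1)$, there are at most $\log_Q(2S/\epsilon)+1+3R$ rows. By Lemma 3.5(b),

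$$\frac H{h((1-\eta)\lambda)}-\log_QS\ge\frac{He^{-2\gamma\lambda(1-\eta)}}{2\ln^2Q}\ge3R$$

for large $N$, so the budget is met. □

For each prior, averaging yields a deterministic matrix with the same guarantee. This proves (1.1).

### 5.3. Arbitrary supports with uniform nonzero states

**Theorem 5.6** (Plain pools with uniform states). *Under Assumption 3.3, suppose that $\lambda$ is bounded, and fix $\eta\in(0,1)$. Let $\operatorname{supp}x$ have any law $\pi$ on a family $\mathcal F$ of at most $S$ sets, each of size at most $K_0=o(H)$. Given the support, let the nonzero states be independent and uniform on $\mathbb F_q^*$. Then a random 0/1 matrix with at most $H/h_{\rm w}((1-\eta)\lambda)$ rows of weight at most $d$, chosen without knowledge of $\pi$, has error $o(1)$.*

*Conversely, for a uniform support of size $K$, every matrix over $\mathbb F_q$ with row weights at most $d$ and error $o(1)$ has at least $(1-o(1))H/h_{\rm w}(\lambda)$ rows.*

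*Proof.* Use the plain design of Case 1, with $h_{\rm w}$ in place of $h$ in the choice of $\kappa$ and the row counts. Decode to a solution whose support is most probable.

*Costs.* Write $U\in\mathcal F$ as $i_1<i_2<\cdots$. Let $n_j$ count the members of $\mathcal F$ whose $j$ smallest elements are $i_1,\dots,i_j$, with $n_0=|\mathcal F|$. Put

$$s_U(i_j)=\min\{L,\ln(n_{j-1}/n_j)\},\qquad\text{so that}\quad\sum_{i\in U}s_U(i)\le H.$$

For $x,z$ with supports $U,U'$, let $\sigma(x,z)=\sum_{i\in U\setminus U'}s_U(i)$. Let $w(x,z)$ be the restriction of $x$ to $U\setminus U'$.

Put $H'=(1+K^{-1/3})\max(H,KL)\sim H$. Call $x$ *balanced* if $\sum_{i:x_i=v}s_U(i)\le H'/(q-1)$ for all $v\ne0$. Given $U$, each of these sums has mean at most $H/(q-1)$ and variance at most $LH$. So $x$ is balanced with probability $1-o(1)$.

For balanced $x$, let $Z(x)$ consist of the vectors $z$ with $\pi(U')\ge\pi(U)$ and $|x-z|>\delta K$. For other $x$, let it be empty. It suffices to verify the conditions of Lemma 5.4. Condition (ii) holds because $2^{K_0}=e^{o(H)}$.

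*Condition (i).* Fix $U'$ and count the sets $U$ of cost at most $s$. Let $B=\{i\in U\setminus U':s_U(i)=L\}$ and $b=|B|$. Specify $|U|$, $U\cap U'$, $B$, and the ranks in $U$ occupied by $(U\cap U')\cup B$. For each $b$, there are at most $(K_0+1)4^{K_0}e^{bL+K}$ specifications.

Fill the other ranks from left to right, each time copying the next element of a uniform member of $\mathcal F$ with the current prefix. Abort if there is none. Each $U$ of cost at most $s$ that fits the specification is produced with probability at least $e^{-(s-bL)}$. So there are at most $e^{s-bL}$ such sets. Summing over specifications gives $e^{s+o(H)}$. Now apply (5.1) to the supports, including equal ones, and multiply by the at most $q^{K_0}$ choices of values for $z$.

*Condition (iii).* Let $\sigma_v$ be the part of $\sigma(x,z)$ contributed by entries equal to $v$, and put $\mu_v=\lambda'\sigma_v/H'$. Balance gives $\mu_v\le\bar\mu_v:=\lambda'/(q-1)$. The vector $w$ has at least $\sigma_v/L\ge\mu_v/\rho$ entries equal to $v$. Lemma 5.1(b) therefore gives $\operatorname{Ent}(P_w)\ge\Phi(\mu)-o(1)$.

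By Lemma 3.5(a),

$$\Phi(\mu)=\int_0^1\sum_v\mu_v\,\partial_v\Phi(t\mu)\,dt\ge\int_0^1\sum_v\mu_v\,\partial_v\Phi(t\bar\mu)\,dt=\frac{\sum_v\mu_v}{\lambda'}\,\Phi(\bar\mu).$$

The last step holds because multiplicative symmetry makes all partial derivatives equal at $t\bar\mu$. Zero rates are covered by continuity. The right side is $\sigma(x,z)h_{\rm w}(\lambda')/H'$, which proves (iii).

*Converse.* The overlap of a row with a uniform $K$-set is within $o(1)$ in total variation of a Poisson variable of mean at most $\lambda$. Each observation thus has entropy at most $h_{\rm w}(\lambda)+o(1)$. Since $\operatorname{Ent}(x)\sim H$, Fano's inequality gives the claim. □

## 6. Saturation point of the row weight and gap analysis

### 6.1. The saturation point $d^\dagger$

For a uniform prior on $S$ vectors of $\mathbb F_Q^N$, every observation lies in $\mathbb F_Q$. Even unrestricted pools therefore need $\log_QS-O(1)$ rows. Define

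$$\Delta(d)=M^*(d)-\log_QS,\qquad d^\dagger=\frac{N\ln K}{2\gamma K}.$$

**Theorem 6.1** (Rate and saturation). *Under Assumption 3.3, $M^*(d)\sim H/h(\lambda)$ in both models. If $d=(\alpha+o(1))d^\dagger$ for a fixed $\alpha>0$, then*

$$\Delta(d)=LK^{1-\alpha+o(1)}\quad(\alpha<1),\qquad\Delta(d)\le LK^{1-\alpha+o(1)}+O(1)\quad(\alpha\ge1).$$

*In particular, if $L=K^{o(1)}$, then $\Delta(d)=O(1)$ for every $\alpha>1$.*

*Proof.* Concavity gives $h((1+\eta)\lambda)\le(1+\eta)h(\lambda)$ and $h((1-\eta)\lambda)\ge(1-\eta)h(\lambda)$. Letting $\eta\to0$ in (1.1) proves the first claim.

By (1.1) and Lemma 3.5(b), there are positive constants $c,C$ such that

$$cHe^{-2\gamma(1+\eta)\lambda}-CL\le\Delta(d)\le CHe^{-2\gamma(1-\eta)\lambda}+C.$$

Substitute $H\sim KL$ and $2\gamma\lambda=(\alpha+o(1))\ln K$. The term $CL$ is negligible when $(1+\eta)\alpha<1$. Letting $\eta\to0$ finishes the proof. □

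*Remark 6.2* (Comparison with $d^*$). The point $d^*$ of [1] has $\lambda=\frac12\ln q$. There $M^*$ still exceeds $\log_QS$ by a constant factor, which tends to 1 precisely when $\lambda\to\infty$. In the weighted model, additive saturation replaces $\ln q$ in $d^*$ by $(1-1/q)\ln K$. In the plain model, passing from $\mathbb F_p$ to an extension field changes neither $h$ nor $d^\dagger$, and $d^\dagger$ grows like $p^2$.

### 6.2. Sparse linear extractors

**Corollary 6.3** (Sharp extractor density). *Let $q=2$, $m\to\infty$, $m=o(N)$ and $\ln(N/m)=m^{o(1)}$. Put*

$$\rho^\dagger=\frac{\log_2m\,\ln(N/m)}{4m}.$$

*(a) Fix $\alpha>1$ and an integer $j\ge0$. Let $G$ be an $m\times N$ Bernoulli matrix of density $\alpha\rho^\dagger$. For every independent source $x$ of min-entropy at least $m+j$ bits, $(G,Gx)$ is within total variation distance $2^{-j/2-1}+o(1)$ of $G$ paired with an independent uniform vector.*

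*(b) Fix $\alpha\in(0,1)$. Some source $x$ of min-entropy at least $(1+\Omega(1))m$ bits has $Ax$ at distance $1-o(1)$ from uniform for every $m\times N$ matrix $A$ of density at most $\alpha\rho^\dagger$.*

*Proof.* Take $S=2^{m+j}$, with $j=0$ in (b), and $K=\lceil m\ln2/\ln(N/m)\rceil$. Then $H\sim KL$, $K=m^{1-o(1)}$, $\gamma=2$ and $4K\rho^\dagger\sim\ln m$.

(a) By convexity we may take $x$ uniform on $S$ points. Choose $\kappa>0$ small enough that $(1-\kappa)\alpha>1$, and define $\lambda$ by $(1-\kappa)\lambda=\alpha\rho^\dagger K$. Use the three distance ranges of Case 2 with $M_0=m$.

Now $t_0=1$. So (5.5) and the intermediate estimate show that the expected number of colliding near or intermediate rivals is $o(1)$. Also $m\theta^{2(1-\kappa)K}=o(1)$, so each far rival collides with probability at most $(1+o(1))2^{-m}$. For an independent copy $x'$ of $x$,

$$2^m\Pr(Gx=Gx')\le1+2^{-j}+o(1).$$

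By Cauchy–Schwarz, the distance is at most $\frac12(2^m\Pr(Gx=Gx')-1)^{1/2}$.

(b) Choose $\eta\in(0,1)$ with $(1+\eta)\alpha<1$. Apply Lemma 4.1 with $\delta=1/\ln m$ and with $k_0,k_1$ as in Theorem 4.2. Subadditivity, concavity and Lemma 3.5(b) give

$$\ln|T_A|\le m\ln2-m^{1-(1+\eta)\alpha-o(1)}+m^{o(1)}.$$

Thus $|T_A|=o(2^m)$. Condition $x_{k_0}$ on having weight at least $(1+\eta/4)K$, an event of probability $1-o(1)$. The image of this source still lies in $T_A$ with probability $1-o(1)$. By the left side of (4.3), its min-entropy is at least $(1+\eta/5)m$ bits. □

## 7. Numerical evaluation of the analytical bounds

Table 1 evaluates the limiting constants at $d=d^*$. The first numerical column is the limit $2\ln q/\ln(q^2/(2q-1))$ of the upper-bound expression in [1], which rests on the uniformity assumption discussed in Section 2.1. The other two columns are the exact constants $\ln q/h(\frac12\ln q)$.

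**Table 1.** Limiting number of pools divided by $K\log_q(N/K)$, at $d=d^*$.

| $q$ | Expression in [1] | Weighted pools with worst prior, or plain pools with uniform states | Plain pools with worst prior |
|---|---|---|---|
| 2 | 4.82 | 1.23 | 1.23 |
| 4 | 3.35 | 1.17 | 2.10 |
| 16 | 2.63 | 1.09 | 4.01 |

With uniform nonzero states, the constant of [1] can be more than halved in these examples, for every support law allowed in Theorem 5.6. Without uniformity, the last row shows that it cannot always be attained by 0/1 pools.

## 8. Conclusions

For a fixed field and under Assumption 3.3, the hardest prior with $S$ atoms needs $(1+o(1))\ln S/h(dK/N)$ pools, and one random design serves all priors. When $\ln(N/K)=K^{o(1)}$, the cost of the size constraint falls to an additive constant just above $d^\dagger=N\ln K/(2\gamma K)$. Growing fields, priors with $\ln S=\Theta(N)$, the width of the transition at $d^\dagger$, and efficient decoding are not treated here.
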